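# An Exact Algorithm for Rational Two-Stage Stochastic Linear Programs with Bit Complexity Quasi-Linear in the Number of Realizations and the Length of the Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Jiang [1] showed that cutting plane methods solve a two-stage stochastic linear program approximately with a number of arithmetic operations linear in the number $K$ of realizations. Their algorithms need a number of iterations at least proportional to the number $L$ of binary digits, and every iteration processes $L$-digit numbers. The resulting bound on bit operations is at least quadratic in $L$. The later bounds known to us are also at least quadratic in $L$, or involve a higher power of $K$, or are exponential in the dimensions of the stages. In this paper we give a deterministic algorithm for rational data whose numerators and denominators have at most $L$ bits. It finds an exact optimal solution, or reports infeasibility or unboundedness, in $KL\,(d\log(2KL))^{O(1)}$ *bit* operations. Here $d$ counts the rows and columns of the first stage and of one second stage. The dependence on $K$ and $L$ is optimal up to logarithmic factors; the exponent of $d$ is not optimized. The algorithm follows the central path recursively, in the manner of fast gcd algorithms, and uses cutting planes only on problems with short entries.

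*Key words:* Stochastic programming, bit complexity, central path, cutting planes, divide and conquer.

## 1 Introduction

We study the two-stage stochastic linear program

$$
\begin{array}{rl}
\text{minimize} & c^{\mathsf T}x+\sum_{l=1}^K p^lQ^l(x)\\
\text{subject to} & Ax=b,\quad x\ge0,
\end{array}
\tag{1}
$$

in which realization $l$ has probability $p^l$ and recourse cost

$$
Q^l(x):=\inf\{(q^l)^{\mathsf T}y: M^ly=h^l-T^lx,\ y\ge0\}. \tag{2}
$$

The matrices $A$, $M^l$ and $T^l$ are $m_1\times n_1$, $m_2\times n_2$ and $m_2\times n_1$ respectively. As in [1], we call (1,2) the *recourse formulation*. By solving it we mean solving the *full-lp formulation*

$$
\begin{array}{rl}
\text{minimize} & c^{\mathsf T}x+\sum_{l=1}^K p^l(q^l)^{\mathsf T}y^l\\
\text{subject to} & Ax=b,\quad x\ge 0,\\
& T^lx+M^ly^l=h^l,\quad y^l\ge0,\quad l=1,\dots,K.
\end{array}
\tag{3}
$$

The *length* of a rational number is the larger of the bit lengths of its numerator and denominator. We assume that all data are rational, with entries of length at most $L$, and put $d:=m_1+n_1+m_2+n_2$. Bit operations are counted on a random access machine with logarithmic cost. We write

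$$
O^*(X):=X\,\bigl(d\log(2KX)\bigr)^{O(1)},
$$

where the exponent is an absolute constant.

Earlier algorithms fall into three groups. The first works with the recourse formulation and goes back to Van Slyke and Wets [18]. Ariyawansa and Jiang [1, Theorems 16–18] proved polynomial bounds for methods of this kind based on ellipsoids, volumetric centers and analytic centers. They assume that certain sets contain balls of radius $2^{-L}$ and lie in balls of radius $2^L$; for comparison we identify their parameter with ours. Their best method finds an approximate solution in $O(n_1L)$ iterations, each of which may treat all $K$ second-stage programs. Such an iteration reads all the data. Hence this approach gives at best a bound of order $KL^2$ bit operations, however the second-stage programs are solved. Faster cutting plane methods [10] make the choice of test points cheaper but do not remove either factor $L$.

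The second group applies interior point methods to (3). The bound of Birge and Qi [2] is quadratic in $K$. The algorithm of Dong, Lee and Ye [6] for programs of small treewidth takes $O^*(K\log(1/\epsilon))$ arithmetic operations for relative accuracy $\epsilon$. Liu, Peng, Tang, Weng and Yang [12] improve the dependence on $n_1$ when $K$ is large and the second stage has constant size. With $\epsilon=2^{-L}$ and $L$-bit operands, these bounds again give at least $KL^2$ bit operations. Moreover, the usual rounding to an exact solution requires $\log(1/\epsilon)$ to be as large as the logarithm of the largest subdeterminant in (3), which can be of order $KL$.

The third group has operation counts independent of some or all of the numerical data. The algorithms of Tardos [17] and of Dadush, Natura and Végh [5] involve a higher power of $K$ when applied to (3). So does the strongly polynomial algorithm for general linear programming announced in the recent preprint [16]. Cslovjecsek, Eisenbrand, Pilipczuk, Venzin and Weismantel [4, Lemma 3.4] solve (3) exactly in $2^{O(d^3)}K\log^{O(d^2)}(Kd)$ operations, which is nearly linear in $K$ but exponential in $d$.

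In this paper we show that **(3) can be solved exactly, and deterministically, in $O^*(KL)$ bit operations** (Theorem 10). All of $q^l,h^l,M^l,T^l$ may vary with $l$. No assumption is made on rank, interior points, degeneracy or completeness of recourse. To our knowledge this is the first bound that is quasi-linear in both $K$ and $L$ and polynomial in $d$. The gain lies in $K$ and $L$: we do not claim to improve the powers of $d$ in the earlier bounds, and the algorithm is not strongly polynomial.

The algorithm rests on two properties of the central path. After rescaling at a central point, the next $k$ halvings of the barrier parameter depend essentially on only $k+O(\log(Kd))$ bits of each entry of a suitable basis. Also, $k$ halvings split into two problems of the same kind with $k/2$ halvings each. Long numbers are therefore handled only rarely.

This recursion is modeled on the fast gcd algorithms of Lehmer [11] and Schönhage [14], whose idea was carried over to lattice reduction in [13]. The description of the central path as a flow on subspaces appears in Zhao [22]. Low-precision solvers have been used to reach high precision in linear programming through iterative refinement [7], where the residuals are updated in high precision after each call.

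The paper is organized as follows. In §2 we give the recursive path-following algorithm, and in §3 we use it to obtain exact solutions. Both sections rely on a low-precision oracle, which is implemented by cutting planes in §4. In §5 we return to (3). We first fix notation and specify the oracle.

A matrix $H$ is *block-angular of width $d$* if it acts on $u=(x,y^1,\dots,y^K)$ by

$$
Hu=(C_lx+D_ly^l)_{l=1,\dots,K},
$$

where every $C_l$ and $D_l$ has at most $d$ rows and at most $d$ columns. We call $x$ the *linking* part of $u$ and the $y^l$ its *local* parts. The number of rows of $H$ is denoted by $N$; thus $N\le Kd$, and in complexity bounds we take $N\ge2$. All matrices we construct have width $O(d)$. Constant factors in the width do not affect $O^*$, so in §§2–4 the letter $d$ denotes the width of the matrix at hand.

Products, quotients and logarithms of vectors are componentwise, and $e$ is the vector of ones. For a positive vector $z$, we obtain $H/z$ by dividing row $i$ of $H$ by $z_i$, and we define $V/z$ likewise for a subspace $V$. The orthogonal projector onto $V$ is $P_V$. Unmarked norms are Euclidean or spectral. Positive vectors are compared in the metric

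$$
\delta(z,z'):=\|\ln z-\ln z'\|.
$$

For a subspace $V\subseteq\mathbb R^N$ and $0<\mu\le1$, let $z(V,\mu)$ minimize $\sum_i(z_i/\mu-\ln z_i)$ over the positive vectors in $e+V$. The function is strictly convex with compact sublevel sets, so the minimizer exists and is unique. It is the only $z>0$ with

$$
z-e\in V,\qquad \mu/z-e\in V^\perp. \tag{4}
$$

The *oracle* receives a block-angular matrix of full column rank, with range $V$, singular values in $[1/2,3/2]$ and entries of length $O(\log N)$. It returns a positive vector $z'$, with entries of length $O(\log N)$, such that $\delta(z',z(V,1/2))\le1/4$.

## 2 A class of path-following algorithms for block-angular linear programs based on recursive rescaling

We use three standard facts about arithmetic.

- Products, quotients and square roots of $B$-bit numbers can be computed to $B$ binary places in $B\log^{O(1)}(2B)$ bit operations [3].
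- Exact linear algebra on matrices of order $O(d)$ with entries of length $B$ costs $O^*(B)$ and produces entries of length $d^{O(1)}B$ [15, Chapter 3]. This covers ranks, kernels, pseudoinverses, triangular factorizations and unnormalized Gram–Schmidt orthogonalization.
- The sum of $K$ rationals of length $B$ has length $O(KB)$. Adding along a balanced binary tree computes it exactly in $O^*(KB)$ bit operations.

We begin with two lemmas on block-angular matrices.

**Lemma 1** *There is an explicit bound $\Lambda=d^{O(1)}B$, with $\Lambda\ge B$ and independent of $K$, for which the following holds. Let $H$ be block-angular, and let $H$ and a vector $a$ have entries of length at most $B$. Let $X$ be the space of linking parts of vectors in $\ker H$.*

*(a) If $Hu=a$ has a unique solution, its entries have length at most $\Lambda$.*

*(b) The spaces $X$ and $\ker D_l$ have integer bases with entries of length at most $\Lambda$. There are matrices $E_l$ with entries of length at most $\Lambda$ such that*

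$$
\ker H=\{(x,E_1x+w^1,\dots,E_Kx+w^K):x\in X,\ w^l\in\ker D_l\}.
$$

*All these objects can be computed in $O^*(KB)$ bit operations.*

**PROOF.** Let $D_l^+$ be the pseudoinverse of $D_l$, and let $a^l$ be block $l$ of $a$. The equation $C_lx+D_ly^l=a^l$ is solvable for $y^l$ exactly when

$$
(I-D_lD_l^+)(a^l-C_lx)=0.
$$

Its solutions then form the set $D_l^+(a^l-C_lx)+\ker D_l$.

Scan the resulting equations in $x$, keeping one only if its coefficient vector is independent of those already kept. There are at most $Kd$ tests, each of cost $O^*(B)$, and at most $d$ equations are kept. For a consistent system these imply all the others. Thus $x$ in (a), and $X$ in the case $a=0$, are determined by a system of order at most $d$ with entries of length $d^{O(1)}B$. The claims follow, with $E_l:=-D_l^+C_l$. $\square$

**Lemma 2** *Let $H$ be block-angular of full column rank, with range $V$ and entries of length at most $B$, and let $t\ge1$ be an integer. In $O^*(K(B+t))$ bit operations one can compute a block-angular matrix $\tilde H=\operatorname{Basis}(H,t)$, with dyadic entries of length $O(t+\log N)$, such that $\|\tilde H-Q\|\le2^{-t}$ for some $Q$ whose columns are an orthonormal basis of $V$.*

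**PROOF.** Put $\bar C_l:=(I-D_lD_l^+)C_l$ and $G:=\sum_l\bar C_l^{\mathsf T}\bar C_l$. Since $H$ has full column rank, $G$ is positive definite. Hence at most $d$ rows chosen from the $\bar C_l$ form a nonsingular square matrix $C$, and $G\succeq C^{\mathsf T}C$. It follows that $\|G^{-1}\|\le2^{d^{O(1)}B}$.

Compute $G$ exactly and factor it as $U^{\mathsf T}\Delta U$, with $U$ unit upper triangular and $\Delta$ diagonal. This costs $O^*(KB)$. The matrix $S:=U^{-1}\Delta^{-1/2}$ satisfies $S^{\mathsf T}GS=I$ and $\|S\|^2=\|G^{-1}\|$. Let $Q$ have linking blocks $\bar C_lS$, and let its local blocks be the Gram–Schmidt orthonormalizations of the $D_l$. Its columns are an orthonormal basis of $V$.

Round $S$ once to $t+d^{O(1)}B+O(\log N)$ binary places. Using the rounded matrix, each block of $Q$ can be computed to entrywise error $2^{-t}/N$ at cost $O^*(B+t)$. There are at most $N^2$ entries, all of absolute value at most one, which gives the stated error and lengths. $\square$

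Suppose that the columns of $Q$ are an orthonormal basis of $V$, that $\|\tilde H-Q\|\le\epsilon\le1/2$, and that $\tilde H$ has range $\tilde V$. Then the singular values of $\tilde H$ lie in $[1/2,3/2]$, and

$$
\|\tilde H\tilde H^{\mathsf T}-P_V\|\le3\epsilon,\qquad
\|P_{\tilde V}-P_V\|=\|(I-P_{\tilde V})Q\|\le\epsilon. \tag{5}
$$

The equality holds because the two subspaces have the same dimension [8, §2.5].

The next lemma contains the properties of the central path described in §1.

**Lemma 3** *Let $0<\mu,\nu\le1$, $z:=z(V,\mu)$ and $s:=\mu/z$.*

*(a) We have $e^{\mathsf T}z+e^{\mathsf T}s\le2N$, and all entries of $z$ and $s$ lie in $[\mu/(2N),2N]$.*

*(b) $z(V,\mu\nu)=z\cdot z(V/z,\nu)$.*

*(c) For every subspace $V'$,*

$$
\delta\bigl(z(V,\mu),z(V',\mu)\bigr)\le12N^2\mu^{-1}\|P_V-P_{V'}\|.
$$

**PROOF.** (a) By (4), $(z-e)^{\mathsf T}(s-e)=0$. Thus $e^{\mathsf T}z+e^{\mathsf T}s=N(1+\mu)$. The lower bounds follow from $z_is_i=\mu$.

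(b) Let $w:=z(V/z,\nu)$. Then $zw-e=z(w-e)+(z-e)\in V$. Since $(V/z)^\perp=zV^\perp$, we also have

$$
\frac{\mu\nu}{zw}-e=\frac{\mu}{z}\Bigl(\frac{\nu}{w}-e\Bigr)+\Bigl(\frac{\mu}{z}-e\Bigr)\in V^\perp .
$$

Now apply (4).

(c) Put $z':=z(V',\mu)$, $s':=\mu/z'$ and $\theta:=\|P_V-P_{V'}\|$. By (4),

$$
(I-P_V)(z'-z)=(P_{V'}-P_V)(z'-e),\qquad P_V(s'-s)=(P_V-P_{V'})(s'-e).
$$

Both vectors have norm at most $3N\theta$ by (a). Splitting the inner product along $V$ and $V^\perp$ gives

$$
|(z'-z)^{\mathsf T}(s'-s)|\le3N\theta\,(\|z'-z\|+\|s'-s\|).
$$

Let $r:=\sqrt{z'/z}-\sqrt{z/z'}$. Then $z'-z=r\sqrt{zz'}$ and $s'-s=-r\sqrt{ss'}$. The left side above equals $\mu\|r\|^2$, and by (a) the right side is at most $12N^2\theta\|r\|$. So $\|r\|\le12N^2\theta/\mu$. Finally,

$$
|r_i|=2\sinh\bigl(\tfrac12|\ln(z_i'/z_i)|\bigr)\ge|\ln(z_i'/z_i)|. \qquad\square
$$

A rough approximation to a central point can be refined by Newton's method. The approximation need not lie in $e+V$.

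**Lemma 4** *Let $H$ be block-angular of full column rank with range $V$, and let $k,t\ge1$ be integers. Put $z:=z(V,2^{-k})$. Suppose that $\delta(w,z)\le1/4$ and that the entries of $H$ and $w$ have length at most $B$. In $O^*(K(B+k+t))$ bit operations one can compute $w'=\operatorname{Refine}(H,k,w,t)$, with dyadic entries of length $O(k+t+\log N)$, such that $\delta(w',z)\le2^{-t}$.*

**PROOF.** Let $\mu:=2^{-k}$. The Newton step is

$$
w^+:=e+w\cdot P_{V/w}\bigl(2e-w/\mu-1/w\bigr). \tag{6}
$$

It satisfies $w^+-z\in V$ and $w^+/w^2-2/w+e/\mu\in V^\perp$. Subtracting $e/\mu-1/z\in V^\perp$ gives

$$
\frac{w^+-z}{w^2}+\frac{r^2}{w}\in V^\perp,\qquad r:=\sqrt{w/z}-\sqrt{z/w}.
$$

Taking the inner product with $w^+-z$ yields $\|(w^+-z)/w\|\le\|r^2\|\le\|r\|^2$.

Write $\delta:=\delta(w,z)\le1/4$. Then $\|r\|\le1.01\,\delta$, and therefore

$$
\|(w^+-z)/z\|\le\exp(1/4)(1.01)^2\delta^2\le\tfrac43\delta^2\le\tfrac1{12}.
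$$

Since $|\ln(1+\alpha)|\le|\alpha|/(1-|\alpha|)$ for $|\alpha|<1$, we get $w^+>0$ and $\delta(w^+,z)\le\frac32\delta^2$.

Let $\epsilon_j:=2^{-2^j-1}$, so that $\epsilon_0=1/4$ and $\epsilon_{j+1}=2\epsilon_j^2$. Perform steps $j=0,\dots,\lceil\log_2t\rceil$, evaluating (6) in step $j$ with $\delta$-error at most $\epsilon_j^2/2$. By induction the error after step $j$ is at most $\epsilon_{j+1}$, so the final error is at most $2^{-t}$.

By Lemma 3(a), the entries of $w$ and $w^+$ lie in $[\mu/(4N),4N]$. It is therefore enough in step $j$ to work with $t':=2^{j+1}+2k+O(\log N)$ binary places. By (5), we may replace the projector in (6) by $\tilde H\tilde H^{\mathsf T}$, where $\tilde H:=\operatorname{Basis}(H/w,t')$. We apply the two factors in turn; each has $O(Kd^2)$ nonzero entries. Every step thus costs $O^*(K(B+k+t))$. $\square$

### 2.1 The description of the algorithms

To approximate $z(V,2^{-k})$, we first shorten the basis of $V$ as far as Lemma 3(c) permits. We then follow half of the path, refine the point reached, rescale by it, and follow the other half. Each implementation of the oracle gives one member of the following class.

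**Algorithm Class 1:** $\operatorname{Path}(H,k)$, where $k$ is a power of two.

*Initialization:* set $t:=k+\lceil\log_2(200N^2)\rceil$ and $\tilde H:=\operatorname{Basis}(H,t)$.

*Main Step:*

1. If $k=1$, let $z'$ be the answer of the oracle for $\tilde H$.
2. If $k>1$, compute in turn
   - $w:=\operatorname{Path}(\tilde H,k/2)$;
   - $z^1:=\operatorname{Refine}(\tilde H,k/2,w,t)$;
   - $z^2:=\operatorname{Path}(\tilde H/z^1,k/2)$;
   - $z':=z^1\cdot z^2$.
3. Return $\operatorname{Refine}(\tilde H,k,z',4)$.

### 2.2 The complexity of the algorithms

**Theorem 5** *Let $H$ be block-angular of full column rank, with range $V$ and entries of length at most $B$, and let $k$ be a power of two. Then $\operatorname{Path}(H,k)$ returns a vector within $\delta$-distance $1/8$ of $z(V,2^{-k})$, with entries of length $O(k+\log N)$. It uses $k$ oracle calls and $O^*(K(B+k))$ further bit operations.*

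**PROOF.** Let $\tilde V$ be the range of $\tilde H$. By (5) and Lemma 3(c),

$$
\delta\bigl(z(\tilde V,2^{-k}),z(V,2^{-k})\bigr)\le12N^22^{k-t}<1/16.
$$

In view of Step 3 and Lemma 4, it suffices to prove

$$
\delta\bigl(z',z(\tilde V,2^{-k})\bigr)\le1/4. \tag{7}
$$

For $k=1$ the matrix $\tilde H$ is a valid oracle input, and (7) is the oracle's guarantee.

Let $k\ge2$, $\nu:=2^{-k/2}$ and $z:=z(\tilde V,\nu)$. By induction and Lemma 4, $\delta(z^1,z)\le2^{-t}$. The space $\tilde V/z^1$ is the image of $\tilde V/z$ under $\Sigma:=\operatorname{diag}(z/z^1)$, and $\|\Sigma-I\|\le2^{1-t}$. Apply (5) to an orthonormal basis $Q$ of $\tilde V/z$ and to $\Sigma Q$. Lemma 3(c) then gives

$$
\delta\bigl(z(\tilde V/z^1,\nu),z(\tilde V/z,\nu)\bigr)\le24N^22^{k/2-t}<1/16.
$$

By induction, $z^2$ is within $1/8$ of $z(\tilde V/z^1,\nu)$. By Lemma 3(b) and the triangle inequality, the left side of (7) is at most $2^{-t}+1/8+1/16<1/4$.

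We turn to the cost. Apart from its recursive and oracle calls, the initial call costs $O^*(K(B+k))$ by Lemmas 2 and 4. Any other call, with parameter $k'$, receives entries of length $O(k'+\log N)$. The constant here does not grow with the depth of the recursion, because the output lengths in Lemmas 2 and 4 do not depend on the input lengths. Such a call therefore costs $O^*(Kk')$, again apart from its recursive and oracle calls. There are $k/k'$ calls with parameter $k'$, and $1+\log_2k$ values of $k'$. Summing gives the bound. Exactly $k$ calls have $k'=1$. $\square$

## 3 A class of exact algorithms for block-angular linear programs based on the identification of faces

Let $H$ be block-angular. We call

$$
\mathcal P:=\{u:a+Hu\ge0\}
$$

*boxed* if it is nonempty and its defining inequalities include $0\le u\le\rho e$ for some $\rho>0$. Then $\mathcal P$ is a polytope and $H$ has full column rank. Throughout this section the entries of $H$ and $a$ have length at most $B$, and $\Lambda$ is as in Lemma 1.

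For a set $J$ of rows, let $H_J$ be the corresponding submatrix, with local blocks $D_{l,J}$. Let $X(J)$ be the space of linking parts of vectors in $\ker H_J$, and put

$$
\mathcal P(J):=\{u\in\mathcal P:a_J+H_Ju=0\}.
$$

By Lemma 1(a), the vertices of $\mathcal P$ have short entries. Their objective values, however, are sums over all $K$ blocks and may have length of order $KB$. Following the path until different values separate would cost another factor $K$. We instead follow it for $O^*(B)$ halvings, pass to a face, and rescale the objective. Reading off a face from a central point is in the spirit of Ye [20], and repeated projection and rescaling of the objective is an idea of Tardos [17]. The extended program in the next proof is a variant of the initialization of Vavasis and Ye [19].

**Lemma 6** *Let $\mathcal P$ be boxed, let $\mathcal P(J)\ne\emptyset$, and let $t\ge1$ be an integer. Let $f$ be rational with $\|f\|_\infty\le2^B$ and with entries of total length $S$. One can compute a set $J'=\operatorname{Face}(J,f,t)$ containing $J$ such that*

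*(a) every minimizer of $f^{\mathsf T}u$ over $\mathcal P(J)$ lies in $\mathcal P(J')$, and*

*(b) $|f^{\mathsf T}v|\le2^{-t}\|v\|_\infty$ for all $v\in\ker H_{J'}$.*

*The computation uses $O^*(B+t)$ oracle calls and $O^*(K(B+t)+S)$ further bit operations.*

**PROOF.** Append to the system the reverse of each inequality in $J$. This at most doubles the width and gives a boxed description of $\mathcal P(J)$. From a suitable set of rows of the enlarged system we obtain $J'$ by replacing appended rows with their originals and adding $J$. We may therefore assume that $J=\emptyset$.

*(i) Bounds.* Put

$$
R:=8dN\,2^{(2d+1)(\Lambda+B)}.
$$

Let $k$ be the least power of two with $2^k\ge17N^2R^42^t$, and let $\mu:=2^{-k}$. Note that $k=O^*(B+t)$. Truncate $f$ toward zero to $k+\lceil\log_2N\rceil$ binary places. The result $\tilde f$ satisfies $\|f-\tilde f\|_1\le\mu$.

We have $\|a\|_\infty\le R/4$ and $\|Hv\|_\infty\le R\|v\|_\infty$ for all $v$. At a vertex $u$, Lemma 1(a) shows that each entry of $a+Hu$ is a sum of at most $2d+1$ numbers of length at most $\Lambda+B$. Hence

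$$
(a+Hu)_i\in\{0\}\cup[1/R,R/4]\quad\text{at every vertex }u. \tag{8}
$$

Let $\phi$ be the minimum of $\tilde f^{\mathsf T}u$ over $\mathcal P$. Choose a basic optimal dual solution $\lambda\ge0$, so that $H^{\mathsf T}\lambda=\tilde f$ and $\lambda$ is supported on a set $J_0$ with $H_{J_0}$ nonsingular. Applying Lemma 1(a) with unit right-hand sides bounds the entries of $H_{J_0}^{-1}$ by $2^\Lambda$. Thus

$$
\|\lambda\|_\infty\le N2^{\Lambda+B}\le R/4.
$$

The vector $\lambda$ is used only in the analysis.

Let $V$ be the range of $H$. Let $\gamma\in\mathbb R^N$ agree with $\tilde f$ on the rows expressing $u\ge0$ (one row for each variable) and vanish elsewhere. Then $\gamma^{\mathsf T}(a+Hu)=\tilde f^{\mathsf T}u$ and $\gamma-\lambda\in V^\perp$. By complementary slackness,

$$
\gamma^{\mathsf T}\sigma=\phi+\lambda^{\mathsf T}\sigma\quad\text{for all }\sigma\in a+V. \tag{9}
$$

*(ii) A program with a known central point.* In $\mathbb R^{3N}$ define

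$$
\hat V:=\{(v+w,-v-w,w):v\in V,\ w\in\mathbb R^N\},
$$

$$
z^0:=\Bigl(Re,\ \frac{R^2}{Re-\gamma},\ Re-a\Bigr),\qquad
\pi:=\frac{R^2}{Re-a},\qquad \hat\gamma:=(\gamma,0,\pi).
$$

Then $z^0>0$, and $R^2/z^0-\hat\gamma=(Re-\gamma,Re-\gamma,0)\in\hat V^\perp$. Put

$$
\hat z=(\xi,\eta,\zeta):=z^0\cdot z(\hat V/z^0,\mu).
$$

By (4),

$$
\hat z-z^0\in\hat V,\qquad R^2\mu/\hat z-\hat\gamma\in\hat V^\perp. \tag{10}
$$

The map $(u,w)\mapsto(Hu+w,-Hu-w,w)/z^0$ has range $\hat V/z^0$. After its rows and the entries of $w$ are grouped by block, its matrix is block-angular of width at most $3d$. It has full column rank and entries of length $O(k)$. By Theorem 5 we can compute, within the claimed cost, a vector $\tilde\xi$ with $\xi/2\le\tilde\xi\le2\xi$. We set

$$
J':=\{i:\tilde\xi_i<1/(8NR)\}.
$$

*(iii) Proof of (a).* By (10), $\xi-\zeta\in a+V$ and $\xi+\eta\ge Re$. Since $\pi\ge\frac45Re$, we have $\gamma+\pi-\lambda\ge0$. Therefore (9) gives

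$$
\hat\gamma^{\mathsf T}\hat z=\phi+\lambda^{\mathsf T}\xi+(\gamma+\pi-\lambda)^{\mathsf T}\zeta\ge\phi.
$$

Let $u^*$ be a vertex minimizing $f^{\mathsf T}u$, and put $\sigma:=a+Hu^*$. By (8), all vertices have entries in $[0,R/4]$, so $\tilde f^{\mathsf T}u^*\le\phi+\mu R$. The vector $z^*:=(\sigma,\xi+\eta-\sigma,0)$ is nonnegative, its middle part is at least $e$, and $z^*-\hat z\in\hat V$. By (10),

$$
R^2\mu\Bigl(\sum_{i=1}^{3N}z^*_i/\hat z_i-3N\Bigr)=\hat\gamma^{\mathsf T}(z^*-\hat z)\le\mu R.
$$

Thus $\sum_iz_i^*/\hat z_i\le4N$, and in particular

$$
\sigma_i\le4N\xi_i,\qquad \eta_i\ge1/(4N). \tag{11}
$$

For $i\in J'$ this gives $\sigma_i<1/R$, so $\sigma_i=0$ by (8). Every minimizer is a convex combination of minimizing vertices, and (a) follows.

*(iv) Proof of (b).* Let $H_{J'}v=0$. Since $(Hv,-Hv,0)\in\hat V$, equation (10) yields

$$
\tilde f^{\mathsf T}v=\gamma^{\mathsf T}Hv=R^2\mu\sum_{i\notin J'}\Bigl(\frac1{\xi_i}-\frac1{\eta_i}\Bigr)(Hv)_i.
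$$

For $i\notin J'$ we have $\xi_i\ge1/(16NR)$. Together with (11) this gives $|\tilde f^{\mathsf T}v|\le16N^2R^4\mu\|v\|_\infty$. Replacing $\tilde f$ by $f$ adds at most $\mu\|v\|_\infty$, and (b) follows from the choice of $k$. $\square$

### 3.1 The description of the algorithms

We now minimize

$$
f^{\mathsf T}u=f_0^{\mathsf T}x+\sum_lf_l^{\mathsf T}y^l
$$

over a boxed $\mathcal P$, where the entries of $f$ also have length at most $B$. One call to Face will give a face on which the objective depends only on $x$. The long numbers are then confined to a single vector $g$ with at most $d$ entries. Further calls determine $x$, and then the local parts.

**Algorithm Class 2.**

*Initialization:* set $t:=\Lambda+dB+\lceil\log_2d\rceil+1$ and $J:=\operatorname{Face}(\emptyset,f,t)$. Compute the matrices $E_l$ of Lemma 1 for $H_J$, and compute exactly

$$
g:=f_0+\sum_lE_l^{\mathsf T}f_l.
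$$

*Main Step:*

1. While $X(J)\ne\{0\}$:
   - set $w:=P_{X(J)}g$, or, if this is zero, let $w$ be a basis vector of $X(J)$ from Lemma 1;
   - scale $w$ so that $\|w\|_\infty=1$;
   - set $J:=\operatorname{Face}(J,(w,0,\dots,0),t)$.
2. While $\ker D_{l,J}\ne\{0\}$ for some $l$:
   - for each such $l$, let $w^l$ be a basis vector of $\ker D_{l,J}$ from Lemma 1, scaled so that $\|w^l\|_\infty=1$;
   - for every other $l$, set $w^l:=0$;
   - set $J:=\operatorname{Face}(J,(0,w^1,\dots,w^K),t)$.
3. Return the solution of $H_Ju=-a_J$.

### 3.2 The complexity of the algorithms

**Theorem 7** *Let $\mathcal P$ be boxed, and let $H$, $a$ and $f$ have entries of length at most $B$. Every member of Algorithm Class 2 returns an exact minimizer of $f^{\mathsf T}u$ over $\mathcal P$, with entries of length at most $\Lambda$. It uses $O^*(B)$ oracle calls and $O^*(KB)$ further bit operations.*

**PROOF.** Let $J_1$ be the set found in the initialization. By Lemma 6(a), $\mathcal P(J_1)$ contains all optimal solutions.

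Let $w$ belong to the integer basis of $\ker D_{l,J_1}$ given by Lemma 1. Apply Lemma 6(b) to the vector whose only nonzero part is $y^l=w$. We obtain

$$
|f_l^{\mathsf T}w|\le2^{\Lambda-t}<2^{-dB}.
$$

The denominator of $f_l^{\mathsf T}w$ is at most $2^{dB}$, so $f_l^{\mathsf T}w=0$. Thus $f_l$ is orthogonal to $\ker D_{l,J_1}$, and Lemma 1(b) gives

$$
f^{\mathsf T}(u-u')=g^{\mathsf T}(x-x')\quad\text{for all }u,u'\in\mathcal P(J_1). \tag{12}
$$

We claim that $\mathcal P(J)$ contains an optimal solution throughout Step 1. For $u,u'\in\mathcal P(J)$ we have $x-x'\in X(J)$, so $g$ may be replaced in (12) by $P_{X(J)}g$. If this projection is nonzero, then $w^{\mathsf T}x$ and $f^{\mathsf T}u$ have the same minimizers on $\mathcal P(J)$. If it is zero, every point of $\mathcal P(J)$ is optimal. In both cases Lemma 6(a) preserves the claim.

Suppose that an iteration of Step 1 replaces $J$ by $J'$, and that $w\in X(J')$. By Lemma 1(b), some $v\in\ker H_{J'}$ has linking part $w$ and $\|v\|_\infty\le d2^\Lambda$. Lemma 6(b) then gives

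$$
1\le w^{\mathsf T}w\le d\,2^{\Lambda-t}<1,
$$

a contradiction. Hence $\dim X(J)$ decreases in every iteration, and Step 1 ends after at most $d$ iterations. At that point $x$ is constant on $\mathcal P(J)$, so by (12) every point of $\mathcal P(J)$ is optimal.

In Step 2 the face remains nonempty by Lemma 6(a). If a nonzero $w^l$ belonged to the new kernel $\ker D_{l,J'}$, Lemma 6(b) would give $1\le(w^l)^{\mathsf T}w^l\le2^{-t}$. Thus every nontrivial local kernel loses a dimension in each iteration, and there are at most $d$ iterations.

At the end, $\ker H_J=\{0\}$ by Lemma 1(b). The nonempty face $\mathcal P(J)$ consists of optimal solutions, so it is the single point returned in Step 3. Lemma 1(a) bounds the lengths of its entries.

There are at most $2d+1$ calls to Face, each with $t=d^{O(1)}B$ and an objective of total length $d^{O(1)}KB$. Forming and projecting $g$ costs $O^*(KB)$, as does each use of Lemma 1. The bounds follow from Lemma 6. $\square$

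## 4 The work of the oracle

A short-step method would need about $\sqrt N$ Newton steps to halve $\mu$, which is too many for our purpose. We use cutting planes in the linking variables instead, as in [1], and apply them to a sum of second-stage barrier problems, as considered by Zhao [21]. We need the following form of the ellipsoid method. It is [9, Theorem 4.3.13], applied to a ball of radius $r+1$.

**Lemma 8** *Let $F:\mathbb R^j\to\mathbb R$ be convex, with a minimizer of norm at most a given rational $r$. Suppose that a routine returns $F(x)$ to within $\epsilon'$ for any rational $x$ and $\epsilon'>0$. Given a rational $\epsilon\in(0,1)$, one can deterministically find a rational point with value at most $\min F+\epsilon$, in oracle-polynomial time with respect to $j$ and the lengths of $r$ and $\epsilon$.*

This is a statement about bit operations. The lengths of the queries, as well as their number, are polynomially bounded.

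**Theorem 9** *A call to the oracle can be carried out deterministically in $O^*(K)$ bit operations.*

**PROOF.** Let $H$ be the input, $V$ its range, and $z:=z(V,1/2)$. By Lemma 3(a), the entries of $z$ lie in $[1/(4N),2N]$. Define $\psi(\alpha):=2\alpha-\ln\alpha$ on this interval, and extend $\psi$ to $\mathbb R$ by its second-order Taylor polynomials at the endpoints. Then

$$
1/(4N^2)\le\psi''\le16N^2.
$$

Put

$$
\Psi(u):=\sum_i\psi\bigl((e+Hu)_i\bigr)=\sum_l\Psi_l(x,y^l),
$$

where $\Psi_l$ collects the terms of block $l$. Let $u^*$ satisfy $e+Hu^*=z$. Then $\|u^*\|\le2\|z-e\|\le6N$. By (4), $\nabla\Psi(u^*)=0$, and hence

$$
\Psi(u)-\Psi(u^*)\ge\|e+Hu-z\|^2/(8N^2). \tag{13}
$$

Consider the convex function

$$
F(x):=\sum_l\min_{y^l}\Psi_l(x,y^l),
$$

which has a minimizer of norm at most $6N$. The singular values of $D_l$ are at least $1/2$, so $\Psi_l(x,\cdot)$ is strongly convex with modulus $1/(16N^2)$. Its gradient at zero has norm at most $N^{O(1)}(1+\|x\|)$, and so its minimizer satisfies a bound of the same form.

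By Lemma 8, each inner minimum can be found to within $\epsilon'/K$ in time polynomial in $d$, $\log N$ and the lengths of $x$ and $\epsilon'$. So $F(x)$ can be evaluated to within $\epsilon'$ in $K$ times that many bit operations.

Let $\epsilon:=2^{-13}N^{-4}$, and apply Lemma 8 to $F$ with accuracy $\epsilon/2$. The number and lengths of its queries are $(d\log N)^{O(1)}$. At the point $x$ it returns, solve each inner problem to within $\epsilon/(2K)$. At total cost $K(d\log N)^{O(1)}$ we obtain $u$ with $\Psi(u)\le\Psi(u^*)+\epsilon$.

By (13), $\|e+Hu-z\|\le1/(32N)$. Thus $\|(e+Hu-z)/z\|\le1/8$ and $\delta(e+Hu,z)\le1/7$. Rounding $e+Hu$ to $O(\log N)$ binary places keeps this distance below $1/4$. $\square$

## 5 Application to stochastic linear programs

Replace each equation of (3) by two inequalities, and place the first-stage constraints in the first block. Then (3) becomes

$$
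\text{minimize } f^{\mathsf T}u\quad\text{subject to}\quad a+Hu\ge0. \tag{14}
$$

Here $H$ is block-angular of width at most $2d$, the constraints include $u\ge0$, and all entries have length at most $2L$.

**Algorithm 3** (Exact algorithm for problem (3)).

*Initialization:* let $\Lambda$ be the bound of Lemma 1 for (14), and set $\rho:=2^\Lambda$.

*Main Step:* solve the following programs by Algorithm Class 2, with the oracle of §4.

1. Minimize $\tau$ subject to $a+Hu+\tau e\ge0$, $0\le u\le\rho e$ and $0\le\tau\le\rho$, treating $\tau$ as a linking variable. If the minimum is positive, report that (3) is infeasible and stop.
2. Minimize $f^{\mathsf T}u$ subject to $Hu\ge0$ and $0\le u\le e$. If the minimum is negative, report that (3) is unbounded and stop.
3. Minimize $f^{\mathsf T}u$ subject to $a+Hu\ge0$ and $0\le u\le\rho e$. Return the solution and its value.

**Theorem 10** *Suppose that the data of (3) are rational, with entries of length at most $L$, and let $d=m_1+n_1+m_2+n_2$. Algorithm 3 is deterministic. It correctly reports that (3) is infeasible or unbounded, or returns an exact optimal solution $(x,y^1,\dots,y^K)$ and the exact optimal value. Its complexity is*

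$$
KL\,\bigl(d\log(2KL)\bigr)^{O(1)}
$$

*bit operations.*

**PROOF.** The feasible set of (14) lies in the nonnegative orthant. If it is nonempty it has a vertex, and if (14) has an optimal solution it has an optimal vertex. By Lemma 1(a), every vertex satisfies $u\le\rho e$.

The program in Step 1 has the feasible point $u=0$, $\tau=\rho$. Its value is zero exactly when (14) is feasible.

The program in Step 2 has the feasible point $u=0$. Its value is negative exactly when some $u$ satisfies $Hu\ge0$ and $f^{\mathsf T}u<0$, since any such $u$ is nonnegative and can be scaled to satisfy $u\le e$. For a feasible problem (14), this is equivalent to unboundedness.

If Step 3 is reached, its feasible set contains an optimal vertex of (14). Its minimizers are therefore optimal for (14).

Each program that is solved is thus boxed. It has width $O(d)$ and entries of length $d^{O(1)}L$. By Theorem 7 it is solved with $O^*(L)$ oracle calls and $O^*(KL)$ further bit operations. Each oracle call costs $O^*(K)$ by Theorem 9. Finally, an objective value is a sum of $O(Kd)$ rationals of length $d^{O(1)}L$, and is computed exactly in $O^*(KL)$ bit operations. $\square$

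Apart from logarithmic factors, the dependence on $K$ and $L$ cannot be improved. When $M^l=I$, $T^l=0$ and $h^l\ge0$, the solution has $y^l=h^l$, and writing it down can take $\Omega(KL)$ bit operations.

We close by listing the bounds side by side. The units differ: in the first three rows a unit is a subproblem or an arithmetic operation on long numbers, and in the last it is one bit operation.

| Algorithm | Solution | Complexity |
|---|---|---|
| Ariyawansa and Jiang [1], volumetric center | approximate, under ball assumptions | $O^*(KL)$ second-stage programs |
| Dong, Lee and Ye [6] | relative accuracy $2^{-L}$ | $O^*(KL)$ arithmetic operations |
| Cslovjecsek et al. [4] | exact | $2^{O(d^3)}K\log^{O(d^2)}(Kd)$ arithmetic operations |
| Algorithm 3 | exact, for rational data | $O^*(KL)$ bit operations |
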